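# Blind Feature Recovery without Independence: Polynomial-Time List Decoding of Bounded, Unpredictable Features in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many vertical federated learning (VFL) algorithms exchange inner products and are considered private because the features are determined only up to a secret linear map. We show that such a map can be attacked efficiently without assuming independent or discrete features.

Take polynomially many i.i.d. bounded samples with a polynomially conditioned covariance. Consider a feature that, after standardization, is bounded on one side, has an exponential tail on the other, and keeps constant variance given all other features. The joint distribution is otherwise arbitrary. From the column space of the data, we compute in polynomial time a list containing a vector whose squared correlation with this feature is at least $1-R^2-\epsilon$. Here $R^2$ is the fraction of its variance that the other features explain linearly. The value $1-R^2$ is optimal, even with unlimited computation. If the secret map is a rotation and the feature's variance is comparable to the top covariance eigenvalue, the guarantee becomes $1-\epsilon$.

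One curious party can run the attack from the aggregated sums it receives in a polynomial number of passes of asynchronous stochastic quasi-Newton training. This application assumes a fixed number of parties, a fixed bounded-delay schedule, bounded iterates, non-degenerate gradient noise, and preconditioners chosen before each minibatch. All exponents depend on the fixed constants and are not explicit.

## 1. Introduction

In VFL, several organizations hold different features of the same individuals. The AsySQN framework of Zhang et al. [1] trains their joint model cheaply: parties exchange only partial inner products, and each scales its steps by a private quasi-Newton matrix. Apart from masks that cancel in the aggregate, its security argument is a symmetry. Since $w^\top x=(Ow)^\top(Ox)$ for every orthogonal $O$, infinitely many data sets explain the same messages. Similar arguments support other VFL methods [2, 3]. Semenov et al. [4] argue that reconstruction cannot succeed without prior knowledge of the data distribution.

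Several methods undo a secret linear map under structural assumptions. Independent component analysis does so when all features are independent [5, 6, 7]. Non-Gaussian component analysis and its extensions need the target to be independent of the remaining directions [8, 9]. Bounded component analysis permits dependence, but requires bounded sources whose support reaches the corners of their bounding box [10, 11]. For binary features in VFL, Ye et al. [12] give a search that is exponential in the number of features, and prove that the worst-case problem is NP-hard. Lattice methods exploit discrete values observed with very high precision [13].

Real tables, however, mix discrete and continuous columns that depend on each other in unknown ways. To our knowledge, no polynomial-time guarantee covers a real-valued feature under such general dependence. It was therefore possible that dependence makes the symmetry argument sound against efficient adversaries.

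We show that two properties of a single feature are enough to break this protection. The first is a boundary, such as the zero below a count or an amount. The second is that the other features do not determine it. Our contributions are as follows.

- Under quantitative forms of these two properties, a tail bound and polynomial conditioning, we list-decode the feature from the column space in polynomial time. The squared correlation is at least $1-R^2-\epsilon$. From the Gram matrix it is at least $1-\epsilon$, provided the feature's variance is comparable to the top covariance eigenvalue (Theorem 2). Logarithmically many known records select one answer from the list.
- We prove that $1-R^2$ is optimal and that neither property can be dropped (Theorem 3).
- Under Assumption 2 on the run, we extract the column space from one party's view of polynomially many passes of AsySQN-SGD, even with ideal secure aggregation (Theorem 4).

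The proof uses several known ideas. Observing data through Gaussian noise is the basis of stochastic localization [14], and exponential reweighting was used to find hidden directions in [15]. Semidefinite lifts for list decoding appear in [16, 17]. We also use an energy increment as in [18] and the online learning of quantum states [19]. The new step is Lemma 2, which links denoising to a bounded matrix-valued test.

## 2. Methodology

### 2.1 Problem Formulation

There are $q$ parties, and party 1 is curious. Let $x_i\in\mathbb R^d$ collect the features of sample $i$ held by the other parties. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$ and columns $X_j$, and put $J=I-\mathbf 1\mathbf 1^\top/n$. We consider two views of the data.

- The **span view** is the orthogonal projector $\Pi$ onto the column space of $JX$. It survives any secret invertible linear map of the features.
- The **Gram view** is $XX^\top$. It survives the rotations used in the security argument of [1].

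We score a reconstruction $a\in\mathbb R^n$ of feature $j$ by
$$\operatorname{corr}^2(a,X_j)=\frac{\langle Ja,JX_j\rangle^2}{\|Ja\|^2\|JX_j\|^2}.$$
Recovery is thus measured in mean square and up to an affine change of units, rather than in the sup norm used in [1]. Neither view names the columns, so the output is a list.

### 2.2 Recovery Framework

After normalization, either view supplies samples of a vector $z$ in which the target is $\zeta=\langle u,z\rangle$ for an unknown unit vector $u$. We make three noisy copies
$$y=z+G,\qquad y'=z+G',\qquad y''=z+G''$$
with independent standard Gaussian vectors, and define
$$M(u)=\mathbb E\operatorname{Var}\big(\langle u,z\rangle\mid y,y',y''\big).$$
This is a quadratic form with $0\le M(u)\le\|u\|^2$.

Suppose $\zeta$ is bounded below. When $\langle u,y\rangle$ is very negative, $\zeta$ is probably close to its minimum $\beta$. A polynomial weight $p(\langle u,y\rangle)^2$ can select this event.

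Now take a distribution of candidates for $u$ with second-moment matrix $\Sigma$. Reweighting by $p^2$ changes that matrix to $W(y)$, and least squares recovers $z$ in the $W(y)$-norm. If $W(y)$ were close to $\Sigma$ in trace norm, we could also recover $z$ in the $\Sigma$-norm, so the candidates would be predictable. For an unpredictable target, a projector $Q(y)$ that separates the two matrices must therefore react to $\langle u,y\rangle$. Since $0\preceq Q\preceq I$, the function $u^\top Q(y)u$ can be learned from $O(\log d)$ guessed bits.

To make this efficient, we replace distributions by matrices. Identify a polynomial $P(U)$ of degree at most $m+1$ in $U\in\mathbb R^d$ with its vector of $D$ coefficients. Put
$$\mathcal L=\{\Lambda\in\mathbb R^{D\times D}:\Lambda\succeq0,\ \operatorname{tr}\Lambda\le D\},\qquad \|P\|_\Lambda^2=P^\top\Lambda P.$$
For a unit vector $u$, let $\Lambda_u\in\mathcal L$ be the outer product of its vector of monomials with itself. Then $\|P\|^2_{\Lambda_u}=P(u)^2$.

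A *labeling* is a randomized map from $z$ to a label $\ell\in[N]$, with randomness independent of $G,G',G''$. Each label carries a univariate polynomial $p_\ell$ of degree at most $m$ and a number $\beta_\ell$. For $a\in\mathbb R^d$, define
$$
\begin{aligned}
a^\top\Sigma_\Lambda a&=\|\langle U,a\rangle\|_\Lambda^2,\\
a^\top W_\Lambda(y,\ell)a&=\|p_\ell(\langle U,y\rangle)\langle U,a\rangle\|_\Lambda^2,\\
F_\Lambda(a;y,\ell)&=\|p_\ell(\langle U,y\rangle)(\langle U,a\rangle-\beta_\ell)\|_\Lambda^2 .
\end{aligned}
$$
All three expressions are linear in $\Lambda$.

**Algorithm 1: Response to $\Lambda$.** The input is $y,y',y''$ and a parameter $\lambda>0$.

1. Let $v$ be a top unit eigenvector of $\Sigma_\Lambda$.
2. For every $\ell\in[N]$, let $P_\ell$ be the positive part of $\Sigma_\Lambda-W_\Lambda(y,\ell)$. Let $Q(y,\ell)$ be the projector onto its range.
3. For every $\ell\in[N]$, let $a_\ell$ minimize $F_\Lambda(a;y,\ell)+\|a-y'\|^2_{P_\ell+\lambda I}$.
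4. Let $\hat z$ be the projection of $y''$ onto $\operatorname{span}\{a_1,\dots,a_N\}$ in the inner product $\Sigma_\Lambda+\lambda I$.

The estimate $\hat z$ does not use the true label. For a sample $z$ with label $\ell$, the response defines a linear function of a second matrix $\Lambda'$:
$$
g(\Lambda')=\|z-\hat z\|^2_{\Sigma_{\Lambda'}}-F_{\Lambda'}(z;y,\ell)-\big\langle Q(y,\ell),\Sigma_{\Lambda'}-W_{\Lambda'}(y,\ell)\big\rangle-N\,v^\top\Sigma_{\Lambda'}v. \tag{1}
$$

### 2.3 Recovery Algorithms

To *guess* means to choose uniformly at random. The finite set $\mathcal P$ and the numerical parameters are fixed in Appendix A. Let $\mathsf H_k(G)$ be the normalized Hermite tensor: the symmetric tensor with $\langle \mathsf H_k(G),u^{\otimes k}\rangle=\mathrm{He}_k(\langle u,G\rangle)/\sqrt{k!}$ for unit $u$.

**Algorithm 2: Weak recovery.** The input is a set $\Omega\subseteq\mathbb R^d$. Start with the label $\ell=1_\Omega(z)$ and repeat the following at most $r$ times.

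1. For each label, guess $(p_\ell,\beta_\ell)\in\mathcal P\cup\{(0,0)\}$.
2. Start from $\Lambda_1=0$. For $t\le T$, form $g_t$ from the response to $\Lambda_t$ on a fresh sample, and set $\Lambda_{t+1}=\operatorname{Proj}_{\mathcal L}(\Lambda_t+\eta\nabla g_t)$. Guess $t\le T$, and keep the vector $v$ and the function $Q$ belonging to $\Lambda_t$.
3. Draw fresh pairs $(y_s,\ell_s)$ and guess signs $\sigma_s$ for $s\le T'$. Let $\rho_s\propto\exp\big(-\eta'\sum_{i<s}\sigma_iQ(y_i,\ell_i)\big)$ have trace one. Guess $s\le T'$ and put $\hat h(y,\ell)=\langle\rho_s,Q(y,\ell)\rangle$.
4. Guess one of three actions.
   - (i) Return $v$ with a random sign.
   - (ii) Draw $(z,\ell)$, guess $k\in[2m]$, and estimate $\mathbb E_G[\hat h(z+G,\ell)\mathsf H_k(G)]$ by sampling. Flatten the estimate to a $d\times d^{k-1}$ matrix, multiply it by a standard Gaussian vector, and return the normalized result.
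   - (iii) Refine the labeling by appending a bit with mean $\hat h(z+G^\circ,\ell)$, where $G^\circ$ is fresh standard Gaussian noise.

**Algorithm 3: Decomposition.** Start with $\hat e=0$. At most $1+c^{-2}$ times, guess one of three actions.

1. Return $\hat e$.
2. Add $\pm c\,\hat e/\|\hat e\|$ to $\hat e$, with a random sign.
3. Run Algorithm 2 with $\Omega=\{z:|\langle\hat e,z\rangle|\le L\}$ and add $c$ times its output to $\hat e$.

A run that returns nothing, or tries to normalize zero, is discarded.

## 3. Recovery Analysis

### 3.1 Preliminaries

One known integer $\Gamma\ge2$ bounds all quantities that may grow polynomially.

**Assumption 1.** The rows of $X$ are independent copies of a vector $x\in\mathbb R^d$ with $\|x\|\le1$ and $d\le\Gamma$. The nonzero eigenvalues of $\operatorname{Cov}(x)$ are at least $\Gamma^{-2}$.

Write $x^{(j)}$ for feature $j$ and $x^{(-j)}$ for all the others.

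**Definition 1.** Let $\xi$ be $x^{(j)}$ standardized to mean zero and variance one. Feature $j$ is *$(B,\delta)$-exposed* if the following hold.

1. **Boundary:** $\xi\ge-B$ almost surely, or $\xi\le B$ almost surely.
2. **Tail:** $\mathbb E e^{|\xi|/B}\le2$.
3. **Unpredictability:** $\mathbb E\operatorname{Var}(\xi\mid x^{(-j)})\ge\delta$.

We write $1-R_j^2$ for the residual variance of the best affine predictor of $\xi$ from $x^{(-j)}$. For an exposed feature it is at least $\delta$.

The definition does not depend on units. For example, a feature with values in $[0,1]$ and mean conditional variance at least $\delta$ is $(2/\sqrt\delta,\delta)$-exposed.

### 3.2 Recovery Guarantees

The first theorem splits a direction with a boundary into a part that can be found and a part that can be denoised almost perfectly.

**Theorem 1.** For every $B\ge1$ and $\epsilon\in(0,1)$ there are $\tau>0$ and $C$ with the following property. Let $z\in\mathbb R^d$ satisfy $d\le\Gamma$, $\mathbb Ezz^\top\preceq2I$ and $\mathbb Ee^{\|z\|/\Gamma}\le2$. Let $e$ be a unit vector with
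$$\mathbb E\exp(|\langle e,z\rangle|/B)\le B,\qquad \Pr(\langle e,z\rangle<-B)\le\tau .$$
Algorithm 3 uses at most $\Gamma^C$ samples and operations. With probability at least $\Gamma^{-C}$, its output satisfies
$$M(e-\hat e)\le\epsilon,\qquad|\langle\hat e,e-\hat e\rangle|\le\epsilon. \tag{2}$$

Our main result follows from it.

**Theorem 2.** Fix $B,K\ge1$ and $\delta,\epsilon\in(0,1]$. There are a constant $C$ and a randomized algorithm, running in time polynomial in $n$ and $\Gamma$, that outputs at most $\Gamma^C$ vectors in $\mathbb R^n$. Under Assumption 1 with $n\ge\Gamma^C$, each of the following holds with probability at least $0.9$.

(a) Suppose the input is an orthogonal projector $\hat\Pi$ with $\|\hat\Pi-\Pi\|\le\Gamma^{-C}$, where the error may depend on the data. For every $(B,\delta)$-exposed feature $j$, some listed vector $a$ satisfies
$$\operatorname{corr}^2(a,X_j)\ge1-R_j^2-\epsilon .$$

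(b) Suppose the input is $XX^\top$. For every $(B,\delta)$-exposed feature $j$ with $\|\operatorname{Cov}(x)\|\le K\operatorname{Var}(x^{(j)})$, some listed vector $a$ satisfies
$$\operatorname{corr}^2(a,X_j)\ge1-\epsilon .$$

**Corollary 1.** Suppose the adversary also knows one such feature on $C\log\Gamma$ uniformly random rows. With probability at least $0.8$, it can output a single vector with the corresponding guarantee.

**Theorem 3.** Let $d\to\infty$ and $n\ge d^3$. There are random instances satisfying Assumption 1 with $\Gamma=O(d)$ for which the following hold with probability $1-o(1)$. They apply to every algorithm, efficient or not, that lists $e^{o(d)}$ vectors.

(a) For any fixed $\varrho\in[0,1)$, the first feature is $(3,1-\varrho)$-exposed and has $R_1^2=\varrho$. Given the exact span view, every listed vector has squared correlation at most $1-\varrho+o(1)$ with it.

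(b) If either the boundary condition or the unpredictability condition is removed, the best squared correlation can be $o(1)$. This holds even given the Gram view, with $B=3$, $\delta=K=1$ and $R_1^2=0$.

**Remark 1.** By Theorem 2(a), an exposed feature that is uncorrelated with the others appears almost perfectly in the list, whatever its nonlinear dependence on them. The proof of (a) also lets $x^{(-j)}$ omit columns that are affine functions of $x^{(j)}$ and the retained ones. For a one-hot column, one sibling may therefore be omitted.

## 4. Complexity Analysis

We count real arithmetic operations and treat Gaussian sampling, exponentials and symmetric eigendecomposition as polynomial-cost primitives.

The parameters $m,r,N,c,L$ and the set $\mathcal P$ depend only on the fixed constants. The lifted dimension satisfies $D\le(d+1)^{m+1}$, and projection onto $\mathcal L$ takes one eigendecomposition. Appendix A sets $T=\Gamma^{O(1)}$ and $T'=O(\log\Gamma)$, so one run takes polynomial time. The $T'$ signs are correct with probability $2^{-T'}=\Gamma^{-O(1)}$. Polynomially many repetitions therefore suffice.

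The set $\mathcal P$ comes from a compactness argument, so the exponent is not explicit, and we do not claim a practical attack. Lower bounds for moment-matching distributions [20, 21] suggest that the exponent must grow with $B$.

## 5. Privacy Security Analysis

We now obtain the span view from training. Number the updates of AsySQN-SGD in the order in which they are written. At update $t$, a party $k$ reads a possibly stale model $\hat w_t$. It draws a fresh minibatch $I_t$ of $b$ independent uniform indices and sets
$$w^k\leftarrow w^k-\gamma H_t\nabla_kf_{I_t}(\hat w_t).$$
Here $f_i$ is the regularized loss of sample $i$, and $f_{I_t}$ is the minibatch average.

At its own updates, party 1 receives the aggregated inner products for $i\in I_t$ and subtracts its own contribution. What remains is $\langle\omega_t,x_i\rangle$, where $\omega_t$ consists of the other parties' blocks of $\hat w_t$. Ideal secure aggregation reveals these numbers as well.

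**Assumption 2.** On the given data set, every run satisfies the following.

1. The order of updates and the versions read are fixed in advance. Every party updates within any $\Gamma$ consecutive iterations. Each block is read as one past version, missing only updates from the last $\Gamma$ iterations.
2. $H_t$ is symmetric, is determined before $I_t$ is drawn, and satisfies $H_t\succeq I/\Gamma$.
3. Every model block has norm at most $\Gamma$. Also $\gamma\ge1/\Gamma$ and $2\le b\le\Gamma$.
4. At every model read by party $k$, the covariance of $\nabla_kf_i$ over a uniform $i$ dominates $1/\Gamma$ times the projector onto the row space of that party's data.

The convergence proofs of [1] treat $H_t$ as in item 2, although the pseudocode puts the current gradient into the newest secant pair. Our result concerns the version that delays this pair by one step. It also covers $H_t=I$.

**Theorem 4.** Fix $q,B,\delta,\epsilon$. There is a constant $C$ such that the following holds under Assumption 1 with $n\ge\Gamma^C$. After $\Gamma^Cn\log n$ updates, party 1 can compute in polynomial time a list as in Theorem 2(a). It succeeds with probability at least $0.8-\Pr(\text{Assumption 2 fails})$. It needs no collusion, and each number it receives may be perturbed by up to $\Gamma^{-C}$.

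*Proof.* Fix a data set satisfying Assumption 2. Put $t_0=0$ and choose updates $t_1<\dots<t_S$ of party 1 with $3\Gamma\le t_s-t_{s-1}\le4\Gamma$. Let $\mathcal F_s$ be the history through update $t_s$, and put $V_s=\mathbb E[\omega_{t_s}\omega_{t_s}^\top\mid\mathcal F_{s-1}]$.

We first bound $V_s$ below on the row space of $X$. Every block of $\omega_{t_s}$ was written after $t_{s-1}$. Number these blocks $1,\dots,q-1$ by writing time. Let $u=(u_k)$ be a unit vector in the row space, and put $\varsigma^2=u^\top V_su$.

Each $u_k$ lies in its party's row space. By item 2, the projection of $H_tu_k$ onto that space has norm at least $\|u_k\|/\Gamma$. Condition on the history just before the update that wrote block $k$. The earlier blocks are then fixed. The contribution of block $k$ to $\langle u,\omega_{t_s}\rangle$ has variance at least
$$\frac{\gamma^2}{b\Gamma^3}\|u_k\|^2\ge\Gamma^{-6}\|u_k\|^2 .$$
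Each later block $l$ contributes at most $\Gamma\|u_l\|$ in absolute value. The triangle inequality in $L^2$ gives
$$\varsigma\ge\Gamma^{-3}\|u_k\|-\Gamma\sum_{l>k}\|u_l\| .$$
Backward induction yields $1\le\sum_k\|u_k\|\le q\Gamma^3(1+\Gamma^4)^q\varsigma$. Hence $V=S^{-1}\sum_sV_s$ is at least $\Gamma^{-O(q)}$ on the row space.

Let $i,i'$ be the first two indices of $I_{t_s}$, and let $E_{ii'}$ denote a matrix unit. Party 1 forms
$$Y_s=\frac n2\,\langle\omega_{t_s},x_i\rangle\langle\omega_{t_s},x_{i'}\rangle\,(E_{ii'}+E_{i'i}).$$
The indices are independent of $(\mathcal F_{s-1},\omega_{t_s})$, so
$$\mathbb E[Y_s\mid\mathcal F_{s-1}]=XV_sX^\top/n,\qquad \|Y_s\|\le nq\Gamma^2,\qquad \mathbb E[Y_s^2\mid\mathcal F_{s-1}]\preceq nq^2\Gamma^4I .$$

We use the matrix Freedman inequality [22]. For symmetric $n\times n$ martingale differences of norm at most $A$ and total predictable variance of norm at most $A'$, the sum has norm at least $t$ with probability at most $2n\exp(-t^2/(2A'+2At/3))$. Thus, for any fixed $C_0$, some $S=\Gamma^{O(1)}n\log n$ gives
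$$\Big\|\frac1S\sum_sY_s-\frac1nXVX^\top\Big\|\le\Gamma^{-C_0}$$
with probability $0.99$.

By a Chernoff bound, with probability $0.99$ every index appears at most $2S/n$ times in each of the two positions. Bounding row sums then shows that the permitted perturbations change the average by at most $\Gamma^{O(1)-C}$ in norm.

With probability $0.99$, the nonzero eigenvalues of $X^\top JX/n$ are at least $1/(2\Gamma^2)$, by the estimates (6) in Appendix B. Then $JXVX^\top J/n$ has the same range as $\Pi$, and its nonzero eigenvalues are at least $\Gamma^{-O(q)}$. Threshold the eigenvalues of $J(S^{-1}\sum_sY_s)J$ at half this bound. By the Davis–Kahan theorem, the resulting projector is within $\Gamma^{O(q)-C_0}$ of $\Pi$. For large $C_0$, Theorem 2(a) applies. ∎

## 6. Conclusion

For polynomially conditioned data with enough samples, a secret linear map does not protect an exposed feature against polynomial-time list decoding, whatever its other dependence on the remaining features. The column space yields a $1-R^2$ fraction of the feature's variance, up to any fixed error, and in general no more. Under Assumption 2, private quasi-Newton matrices and secure aggregation do not prevent this in a polynomially long run. It remains open to obtain small exponents and to treat runs too short to reveal the column space.

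## References

[1] Q. Zhang, B. Gu, C. Deng, S. Gu, L. Bo, J. Pei, H. Huang. AsySQN: Faster vertical federated learning algorithms with better computation resource utilization. arXiv:2109.12519, 2021.

[2] B. Gu, A. Xu, Z. Huo, C. Deng, H. Huang. Privacy-preserving asynchronous federated learning algorithms for multi-party vertically collaborative learning. 2020.

[3] Y. Liu et al. A communication efficient collaborative learning framework for distributed features. 2019.

[4] A. Semenov, P. Zmushko, A. Pichugin, A. Beznosikov. Just a simple transformation is enough for data protection in vertical federated learning. arXiv:2412.11689, 2024.

[5] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[6] A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. FOCS, 1996.

[7] P. Nguyen, O. Regev. Learning a parallelepiped: Cryptanalysis of GGH and NTRU signatures. EUROCRYPT, 2006.

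[8] G. Blanchard et al. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.

[9] S. Vempala, Y. Xiao. Structure from local optima: Learning subspace juntas via higher order PCA. 2011.

[10] S. Cruces. Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter. *IEEE Trans. Signal Processing*, 2010.

[11] A. Erdogan. A class of bounded component analysis algorithms for the separation of both independent and dependent sources. *IEEE Trans. Signal Processing*, 2013.

[12] P. Ye, Z. Jiang, W. Wang, B. Li, B. Li. Feature reconstruction attacks and countermeasures of DNN training in vertical federated learning. arXiv:2210.06771, 2022.

[13] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. arXiv:2112.03898, 2021.

[14] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

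[15] X. Cao, S. Vempala. Contrastive moments: Unsupervised halfspace learning in polynomial time. NeurIPS, 2023.

[16] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS, 2019.

[17] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA, 2020.

[18] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[19] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.

[20] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[21] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

[22] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

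[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[24] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *JACM*, 2016.

## Appendix A: Proof of Theorem 1

We need three lemmas. The first supplies the polynomial weights. Throughout, $G_1$ is an independent standard Gaussian scalar.

**Lemma 1.** For $B\ge1$ and $\alpha\in(0,1)$ there are $\tau>0$ and a finite set $\mathcal P$ of pairs $(p,\beta)$ with the following property. Whenever $\mathbb Ee^{|\zeta|/B}\le B$ and $\Pr(\zeta<-B)\le\tau$, some pair satisfies
$$|\mathbb E\,p(\zeta+G_1)^2-1|<\alpha,\qquad \mathbb E\big[p(\zeta+G_1)^2(\zeta-\beta)^2\big]<\alpha. \tag{3}$$

*Proof.* Let $\mathcal M_\tau$ be the set of laws satisfying the two hypotheses. It is tight, and both constraints are weakly closed, so it is weakly compact. By uniform integrability, every moment is continuous on $\mathcal M_1$. For a fixed pair, (3) therefore defines a relatively open subset of $\mathcal M_1$.

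Take a law in $\mathcal M_0$ and let $\beta$ be its essential infimum. For $a,t>0$,
$$
\frac{\mathbb E[e^{-2t(\zeta+G_1)}(\zeta-\beta)^2]}{\mathbb Ee^{-2t(\zeta+G_1)}}
=\frac{\mathbb E[e^{-2t(\zeta-\beta)}(\zeta-\beta)^2]}{\mathbb Ee^{-2t(\zeta-\beta)}}
\le a^2+\frac{e^{-ta}\,\mathbb E(\zeta-\beta)^2}{\Pr(\zeta-\beta\le a/2)} .
$$
This is below $\alpha$ for small $a$ and then large $t$.

The measure $\nu(A)=\mathbb E[(1+(\zeta-\beta)^2)1_{\zeta+G_1\in A}]$ has a two-sided exponential moment, so polynomials are dense in $L^2(\nu)$. The function $s\mapsto e^{-ts}$ lies in $L^2(\nu)$ because $\zeta$ is bounded below. Approximating it by a polynomial and normalizing gives (3).

Finitely many of the open sets thus cover $\mathcal M_0$. The compact sets $\mathcal M_\tau$ decrease to $\mathcal M_0$, so this finite union contains $\mathcal M_\tau$ for some $\tau>0$. ∎

**Lemma 2.** For every $\Lambda\in\mathcal L$, every labeling and every choice of pairs, the response to $\Lambda$ satisfies $\mathbb Eg(\Lambda)\le\lambda(d+N)$.

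*Proof.* Let $\ell$ be the true label, and write $W=W_\Lambda(y,\ell)$ and $S=\Sigma_\Lambda+\lambda I$. The objective minimized by $a_\ell$ is a nonnegative quadratic. Its quadratic part is $W+P_\ell+\lambda I\succeq S$. Comparing its values at $z$ and at its minimizer gives
$$\|z-a_\ell\|_S^2\le F_\Lambda(z;y,\ell)+\|G'\|^2_{P_\ell+\lambda I}.$$
The noise $G'$ is independent of $(y,\ell)$, and $\operatorname{tr}P_\ell=\langle Q(y,\ell),\Sigma_\Lambda-W\rangle$. Hence
$$\mathbb E\|z-a_\ell\|^2_S\le\mathbb EF_\Lambda(z;y,\ell)+\mathbb E\langle Q(y,\ell),\Sigma_\Lambda-W\rangle+\lambda d .$$

Let $\pi$ be the $S$-orthogonal projector in step 4 of Algorithm 1. It has rank at most $N$, is independent of $G''$, and has $a_\ell$ in its range. Therefore
$$\mathbb E\|z-\hat z\|_S^2=\mathbb E\|z-\pi z\|_S^2+\mathbb E\|\pi G''\|_S^2\le\mathbb E\|z-a_\ell\|_S^2+N\|S\| .$$
Since $\|S\|=v^\top\Sigma_\Lambda v+\lambda$ and $\Sigma_\Lambda\preceq S$, the last two displays prove the claim. ∎

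**Lemma 3.** For $B\ge1$ and $\alpha\in(0,0.1)$ there are $\tau,c_0>0$ with the following property. Suppose $d\le\Gamma$ and $\mathbb Ee^{\|z\|/\Gamma}\le2$. Let $u$ be a unit vector, put $\zeta=\langle u,z\rangle$, and assume
$$M(u)\ge10\alpha,\quad\Pr(\Omega^c)\le\alpha/3,\quad\mathbb E[e^{|\zeta|/B}1_\Omega]\le B,\quad\Pr(\zeta<-B,\ \Omega)\le\tau .$$
With probability at least $\Gamma^{-O(1)}$, Algorithm 2 returns a unit vector whose inner product with $u$ is at least $c_0$.

*Proof.* Apply Lemma 1 with $B_1=3B/\alpha$ and $\alpha$ to obtain $\tau_1$ and $\mathcal P$. Let $m\ge1$ bound the degrees in $\mathcal P$, and put $\tau=\alpha\tau_1/3$. We analyze one repetition, conditionally on the earlier ones.

**Step 1: Choosing the weights.** Call a label *good* if it implies $\Omega$ and satisfies
$$\mathbb E[e^{|\zeta|/B}\mid\ell]\le B_1,\qquad \Pr(\zeta<-B\mid\ell)\le\tau_1 .$$
By Markov's inequality, the other labels have total probability at most $\alpha$.

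With probability at least $(|\mathcal P|+1)^{-N}$, each good label receives a pair satisfying (3) conditionally on that label, and every other label receives $(0,0)$. Assume this happens, and put $w=p_\ell(\langle u,y\rangle)^2$. Then
$$\mathbb E[w(\zeta-\beta_\ell)^2]\le\alpha,\qquad\mathbb E\big|1-\mathbb E[w\mid\ell]\big|\le2\alpha,\qquad\mathbb E(1+w)^2\le C_1. \tag{4}$$
The constant $C_1$ does not depend on $N$, because $\mathcal P$ is finite and good labels have uniformly bounded moments.

**Step 2: Finding a test.** Take $\lambda=\alpha/(d+N)$. Projected gradient ascent satisfies [23]
$$\sum_{t\le T}\big(g_t(\Lambda_u)-g_t(\Lambda_t)\big)\le\frac{D^2}{2\eta}+\frac\eta2\sum_{t\le T}\|\nabla g_t\|_F^2 .$$
The entries of $\nabla g_t$ are polynomials of bounded degree in $z,y,\hat z,Q,v$. Also $\|\hat z\|^2\le(1+D/\lambda)\|y''\|^2$. Thus $\mathbb E\|\nabla g_t\|_F^2\le\Gamma^{O(1)}$.

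Choose $\eta$ and $T=\Gamma^{O(1)}$ so that the expected right side is at most $\alpha T$. By Lemma 2, a uniform $t$ then satisfies $\mathbb Eg_t(\Lambda_u)\le2\alpha$.

Put $h(y,\ell)=u^\top Q(y,\ell)u\in[0,1]$. Equation (1) reads
$$g_t(\Lambda_u)=\langle u,z-\hat z\rangle^2-w(\zeta-\beta_\ell)^2-(1-w)h-N\langle u,v\rangle^2 .$$
Given $\Lambda_t$, the estimate $\hat z$ is a function of $y,y',y''$ alone. The first term therefore has mean at least $M(u)\ge10\alpha$. By (4), the variable
$$Y=\mathbb E[(1-w)h\mid\Lambda_t]+N\langle u,v\rangle^2$$
has mean at least $7\alpha$. Since $Y\le N+1$, we have $Y\ge6\alpha$ with probability at least $\alpha/(N+1)$. Fix such a $\Lambda_t$.

If $N\langle u,v\rangle^2\ge\alpha$, action (i) gives inner product at least $\sqrt{\alpha/N}$ with probability $1/2$. Otherwise $\mathbb E[(1-w)h]\ge5\alpha$, which we now assume.

**Step 3: Learning the test.** We use the matrix multiplicative weights bound [24]. For symmetric losses $L_s$ of norm at most one, $\eta'\le1$, and trace-one matrices $\rho_s\propto\exp(-\eta'\sum_{i<s}L_i)$, it states that
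$$\sum_{s\le T'}\langle L_s,\rho_s-uu^\top\rangle\le\eta'T'+\frac{\ln d}{\eta'} .$$

Whatever the samples are, with probability $2^{-T'}$ every $\sigma_s$ is the sign of $\langle Q(y_s,\ell_s),\rho_s-uu^\top\rangle$, with zero counted as positive. Conditioning on this event leaves the law of the samples unchanged. The left side then equals the total absolute prediction error, and $\rho_s$ depends only on earlier samples.

Choose a small constant $\eta'$ and $T'=O(\log\Gamma)$. By Markov's inequality, a uniform $s$ gives $\mathbb E|\hat h-h|\le\alpha^2/C_1$ with conditional probability at least $1/2$. Since $|\hat h-h|\le1$, Cauchy–Schwarz and (4) yield $\mathbb E[(1-w)\hat h]\ge4\alpha$.

Put $\hat h^\circ=\hat h(z+G^\circ,\ell)$. At least one of the following holds:
$$\mathbb E[(1-w)(\hat h-\hat h^\circ)]\ge\alpha,\qquad\text{or}\qquad\mathbb E[(1-w)\hat h^\circ]\ge3\alpha. \tag{5}$$

**Step 4: The first case gives a direction.** The first expectation in (5) equals $-\mathbb E\operatorname{Cov}(w,\hat h\mid z,\ell)$. Given $(z,\ell)$, the weight $w$ is a polynomial of degree at most $2m$ in $\langle u,G\rangle$.

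Let $A_k=\mathbb E_G[\hat h(z+G,\ell)\mathsf H_k(G)]$. Bessel's inequality gives $\|A_k\|_F\le1$. Expanding $w$ in Hermite polynomials and applying Cauchy–Schwarz gives
$$\mathbb E\sum_{k=1}^{2m}\langle A_k,u^{\otimes k}\rangle^2\ge\alpha^2/C_1 .$$

Define $c_1>0$ by $8c_1^2=\alpha^2/(2mC_1)$. With probability at least $4c_1^2$ over $(z,\ell,k)$, we have $|\langle A_k,u^{\otimes k}\rangle|\ge2c_1$. Since $\mathbb E\|\mathsf H_k\|_F^2\le d^k$, averaging $\lceil2d^k/c_1^2\rceil$ samples estimates $A_k$ within $c_1$ in Frobenius norm with probability at least $1/2$.

The flattened estimate $\hat A$ then satisfies $\|\hat A\|_F\le2$ and $\|\hat A^\top u\|\ge c_1$. For a standard Gaussian vector $\tilde G$,
$$\Pr(\langle u,\hat A\tilde G\rangle\ge c_1)\ge0.15,\qquad \Pr(\|\hat A\tilde G\|>10)\le0.04 .$$
Action (ii) therefore gives inner product at least $c_1/10$ with constant probability.

**Step 5: The second case occurs boundedly often.** Let $\chi$ be the bit added by action (iii), and let $\ell'=(\ell,\chi)$. Then $\mathbb E[(1-w)\chi]\ge3\alpha$. By (4),
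$$\mathbb E\big[(\mathbb E[w\mid\ell]-\mathbb E[w\mid\ell'])\chi\big]\ge\alpha .$$

Define the energy of a labeling by
$$\mathcal E(\ell)=\sum_{k=0}^{2m}\mathbb E\big(\mathbb E[\zeta^k1_\Omega\mid\ell]\big)^2 .$$
The exponential moment assumption bounds it by a constant $C_2$.

The noise $G$ is independent of $(z,\ell')$. Hence $\mathbb E[w\mid z,\ell']=\sum_kc_{\ell k}\zeta^k1_\Omega$, where $\sum_kc_{\ell k}^2\le C_3$ for a constant determined by $\mathcal P$. Cauchy–Schwarz and orthogonality of martingale increments give
$$\alpha^2\le\mathbb E\big(\mathbb E[w\mid\ell]-\mathbb E[w\mid\ell']\big)^2\le C_3\big(\mathcal E(\ell')-\mathcal E(\ell)\big).$$

Neither $C_2$ nor $C_3$ depends on $N$. Take $r=1+\lceil C_2C_3/\alpha^2\rceil$, so that $N\le2^r$. Each repetition, with conditional probability $\Gamma^{-O(1)}$, either returns a suitable vector or raises the energy by $\alpha^2/C_3$. The latter cannot happen $r$ times. The lemma follows with $c_0=\min\{\sqrt{\alpha2^{-r}},c_1/10\}$. ∎

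**Proof of Theorem 1.** Set
$$\alpha=\epsilon/10,\qquad L=\sqrt{24/\alpha},\qquad B'=3(B+L)/\sqrt\epsilon .$$
Take $\tau,c_0$ from Lemma 3 for $(B',\alpha)$, and put $c=\min\{c_0\sqrt\epsilon,\epsilon/2\}$. We maintain $\|e-\hat e\|\le1$, so $\|\hat e\|\le2$.

Suppose $|\langle\hat e,e-\hat e\rangle|>\epsilon$. Then one of the vectors $v=\pm\hat e/\|\hat e\|$ satisfies $\langle v,e-\hat e\rangle\ge c$.

Suppose instead that $M(e-\hat e)>\epsilon$. Then $\|e-\hat e\|\ge\sqrt\epsilon$, and $u=(e-\hat e)/\|e-\hat e\|$ satisfies $M(u)\ge10\alpha$. Chebyshev's inequality gives $\Pr(\Omega^c)\le8/L^2=\alpha/3$. On $\Omega$,
$$|\langle u,z\rangle|/B'\le1+|\langle e,z\rangle|/B,$$
and $\langle u,z\rangle<-B'$ implies $\langle e,z\rangle<-B$. As $B'\ge3B$, all hypotheses of Lemma 3 hold. With probability $\Gamma^{-O(1)}$, Algorithm 2 returns $v$ with $\langle v,e-\hat e\rangle\ge c$.

In either case, adding $cv$ to $\hat e$ lowers $\|e-\hat e\|^2$ by at least $c^2$. After at most $c^{-2}$ successful steps, (2) holds. All these steps, and the decision to stop, succeed together with probability $\Gamma^{-O(1)}$. Section 4 bounds the cost. ∎

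## Appendix B: Proofs of Theorem 2 and Corollary 1

We first show that unpredictability survives noisy observation.

**Lemma 4.** Let $z=\zeta f+z'$, where $\|f\|\le F$ and $z'$ is measurable with respect to a $\sigma$-field $\mathcal G$. Assume $\mathbb E\operatorname{Var}(\zeta\mid\mathcal G)\ge\delta$ and $\mathbb Ee^{|\zeta|/B}\le2$. Then $M(u)\ge\delta_1\langle u,f\rangle^2$ for all $u$, where $\delta_1>0$ depends only on $B,\delta,F$.

*Proof.* Revealing $\mathcal G$ can only lower the estimation error. Given $\mathcal G$, the three noisy copies have the sufficient statistic $t=\sqrt3\|f\|\zeta+G_1$. Thus
$$M(u)\ge\langle u,f\rangle^2\,\mathbb E\operatorname{Var}(\zeta\mid\mathcal G,t).$$

Choose $A=A(B,\delta)$ with $4\mathbb E[\zeta^21_{|\zeta|>A}]\le\delta/2$. Let $a$ be $\mathcal G$-measurable, and let $\bar a$ be its truncation to $[-A,A]$. Then
$$\mathbb E[(\zeta-a)^21_{|\zeta|\le A}]\ge\mathbb E(\zeta-\bar a)^2-4\mathbb E[\zeta^21_{|\zeta|>A}]\ge\delta/2 .$$

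When $|\zeta|\le A$, the conditional density of $t$ on $[-1,1]$ is at least $\varphi(1+\sqrt3FA)$, where $\varphi$ is the standard normal density. Apply the preceding bound to the estimator at each fixed $t\in[-1,1]$ and integrate. This gives $\delta_1=\delta\,\varphi(1+\sqrt3FA)$. ∎

**Proof of Theorem 2.**

**Step 1: Coordinates.** In case (a), let $z$ be $x-\mathbb Ex$ whitened on the range of its covariance. In case (b), let $z=(x-\mathbb Ex)/\|\operatorname{Cov}(x)\|^{1/2}$. In both cases, $\|z\|\le2\Gamma$ and $\operatorname{Cov}(z)\preceq I$.

Fix a qualifying feature. Changing its sign if necessary, assume $\xi\ge-B$. We claim that there are a unit vector $e$, a vector $f$ and a number $\sigma\in[K^{-1/2},1]$ with
$$\langle e,z\rangle=\sigma\xi,\qquad z=\sigma\xi f+z',\qquad\langle e,f\rangle=1,$$
where $z'$ is linear in the other centered features. In case (b), take $e=f$ to be the $j$th coordinate vector.

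In case (a), take $\sigma=1$. The first two identities hold because $z$ and the centered features are linear functions of each other. Let $\xi^\perp=\langle a,z\rangle$ be the residual of the linear regression of $\xi$ on the other features. Then
$$a=\mathbb E[\xi^\perp z]=(1-R_j^2)f,\qquad \|a\|^2=\langle e,a\rangle=1-R_j^2 .$$
Hence $\langle e,f\rangle=1$ and $\|f\|^{-2}=1-R_j^2\ge\delta$.

**Step 2: Ideal samples.** Consider $\tilde z=z+\tau_0G_0$, where $G_0$ is an independent standard Gaussian vector and $\tau_0\in(0,1]$. Apply Lemma 4 with $\mathcal G$ generated by $(x^{(-j)},G_0)$. For $\tilde z$ it gives $M(u)\ge\delta_1\langle u,f\rangle^2$, with $\delta_1$ independent of $\tau_0$.

Fix a small $\epsilon_1>0$. We have
$$\mathbb E\exp\frac{|\langle e,\tilde z\rangle|}{B+6}\le2\,\mathbb E\exp|G_1|\le6,\qquad\Pr\big(\langle e,\tilde z\rangle<-B-6\big)\le\tau_0^2 .$$
For a small constant $\tau_0$, Theorem 1 therefore applies to $\tilde z$ with parameters $B+6$, $\epsilon_1$ and $10\Gamma$.

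When (2) holds, $|\langle e-\hat e,f\rangle|\le\sqrt{\epsilon_1/\delta_1}$. Consequently,
$$\|\hat e\|\ge\frac{1-\sqrt{\epsilon_1/\delta_1}}{\|f\|},\qquad\Big\langle e,\frac{\hat e}{\|\hat e\|}\Big\rangle\ge\|\hat e\|-\frac{\epsilon_1}{\|\hat e\|} .$$
For any prescribed $\epsilon_2>0$, a small enough $\epsilon_1$ makes $v=\hat e/\|\hat e\|$ satisfy $\langle e,v\rangle\ge1/\|f\|-\epsilon_2$.

In case (a), $\langle e,v\rangle$ is the correlation of $\langle v,z\rangle$ with $\xi$. In case (b), $\operatorname{Var}\langle v-e,z\rangle\le2\epsilon_2$, so the squared correlation is at least $1-2K\epsilon_2$. Choose $\epsilon_2$ so that both population guarantees hold with error $\epsilon/2$.

Repeating the algorithm $\Gamma^{O(1)}$ times captures every qualifying feature with probability $0.99$. Let $n_0=\Gamma^{O(1)}$ be the total number of samples used. The same analysis applies to any fixed rotation of $\tilde z$.

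**Step 3: Simulating the ideal samples.** Let $Z$ have rows $z_i^\top$, with mean $\bar z$. Independence gives
$$\mathbb E\|\bar z\|^2\le\frac{4\Gamma^2}n,\qquad\mathbb E\Big\|\frac{Z^\top Z}n-\operatorname{Cov}(z)\Big\|_F^2\le\frac{16\Gamma^4}n. \tag{6}$$

Let $\kappa$ be any prescribed inverse power of $\Gamma$. For large $C$, with probability $0.99$ the adversary can compute $\hat Z$ with
$$\|\hat Z-ZO\|_F\le\kappa\sqrt n \tag{7}$$
for some orthogonal $O$, which may depend on the data.

- In case (a), take $\sqrt n$ times an orthonormal basis of the range of $\hat\Pi$. By (6), $Z/\sqrt n$ is within $\Gamma^{O(1)}/\sqrt n$ of an orthonormal basis of the range of $\Pi$. The bases of the two ranges can be aligned within $2\sqrt d\,\|\hat\Pi-\Pi\|$ in Frobenius norm.
- In case (b), factor the Gram matrix to obtain $XO$. Center it and divide by the square root of the norm of its empirical covariance. Then (6) implies (7).

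Draw a Haar orthogonal matrix $O'$. Select $n_0$ distinct random rows of $\hat ZO'$, and add independent $N(0,\tau_0^2I)$ noise to each. The product $OO'$ is Haar distributed and independent of the data. The same operation on $ZOO'$ would therefore produce ideal samples under an independent rotation.

Two Gaussian laws with covariance $\tau_0^2I$ have total variation distance at most the distance between their means divided by $\tau_0$. On the event (7), the actual and ideal inputs can thus be coupled to agree except with probability $\kappa\sqrt{n_0}/\tau_0$. This is below $0.01$ for small $\kappa$.

For each normalized output $v$, list $\hat ZO'v$. For the successful outputs, the population variances involved are bounded below by a constant. By (6) and (7), the empirical squared correlations are then within $\epsilon/2$ of the population ones when $C$ is large. The total failure probability is below $0.1$. ∎

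**Proof of Corollary 1.** Apply Theorem 2 with $\epsilon/2$. Standardize each listed vector $a$ empirically, and let $\tilde\xi$ be the empirically standardized target column. With probability $0.98$, its empirical sixth moment is bounded by a constant.

For independent uniform indices $i,i'$, the variable $(a_i-a_{i'})(\tilde\xi_i-\tilde\xi_{i'})/2$ has mean equal to the correlation of $a$ with $X_j$. Hölder's inequality bounds its absolute moment of order $3/2$ by a constant. An average of constantly many copies is therefore within $\epsilon/8$ of the mean with probability at least $3/4$.

The median of $O(\log\Gamma)$ such averages is accurate for the whole list with probability $0.99$. Choose the vector with the largest absolute estimate, which loses at most $\epsilon/2$ in squared correlation. Using the raw feature values in place of $\tilde\xi$ multiplies all estimates by the same positive number, so the choice is unchanged. ∎

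## Appendix C: Proof of Theorem 3

Let $x'$ be uniform on the $2d$ signed coordinate vectors of $\mathbb R^d$, and let $X'$ be the corresponding sample matrix. Draw $\sigma$ uniformly from $\{\pm1\}^d$, once for the whole instance. With probability $1-o(1)$, we have $X'^\top X'\preceq(2n/d)I$. For a unit vector $a$ independent of $\sigma$, Hoeffding's inequality then gives
$$\Pr_\sigma\big(|\langle a,X'\sigma\rangle|>t\sqrt n\big)\le2e^{-t^2d/4}. \tag{8}$$
For each fixed $t>0$, this survives a union bound over $e^{o(d)}$ vectors.

**Part (a).** Let $s$ be an independent random sign, and set
$$\xi=\sqrt{1-\varrho}\,s+\sqrt\varrho\,\langle\sigma,x'\rangle,\qquad x=(\xi,x')/2 .$$
Then $\|x\|\le1$, and the covariance eigenvalues are $\Omega(1/d)$. The variable $\xi$ has variance one, satisfies $|\xi|\le\sqrt2$, and has conditional variance $1-\varrho$ given $x'$. The first feature is thus $(3,1-\varrho)$-exposed, with $R_1^2=\varrho$.

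The span view does not depend on $\sigma$, so neither does the list. Center and normalize each listed vector. By (8), its inner product with the column $(\xi_i)$ is at most $(\sqrt{1-\varrho}+o(1))\sqrt n$ in absolute value. The centered column has norm $(1+o(1))\sqrt n$, which proves the bound.

**Part (b), without unpredictability.** Take $x=O_\sigma x'$, where $O_\sigma$ is orthogonal with first row $\sigma^\top/\sqrt d$. The covariance is $I/d$, and the standardized first feature is $\langle\sigma,x'\rangle\in\{\pm1\}$. The Gram view is independent of $\sigma$, so (8) gives correlation $o(1)$.

**Part (b), without a boundary.** Take $x$ uniform on the unit sphere. The even moments of its standardized first coordinate are at most the Gaussian ones, which implies the tail condition with $B=3$. By sign symmetry, its mean conditional variance is one.

Write $X=X_0O$, where $X_0$ has the same law as $X$ and $O$ is an independent Haar matrix. The Gram view depends only on $X_0$. The first column of $X$ is $X_0u$ for an independent uniform unit vector $u$.

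With probability $1-o(1)$, all eigenvalues of $X_0^\top JX_0$ lie in $[n/(2d),2n/d]$. Each listed vector then has absolute correlation at most $2|\langle v,u\rangle|$ with this column, for a unit vector $v$ independent of $u$. The spherical bound $\Pr(|\langle v,u\rangle|>t)\le2e^{-dt^2/2}$ and a union bound over the list give correlation $o(1)$. ∎
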